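\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\def\eps{\varepsilon}
\def\bR{{\mathbb R}}
\def\cF{{\mathscr F}}
\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cT{{\mathcal T}}
\def\ba{{\mathbf a}}
\def\bP{{\mathbf P}}
\def\bE{{\mathbf E}}
\def\Ind#1{{\mathbf 1}_{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Speculative Attacks on a Currency Peg\\ under Transient Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a game in which a central bank defends a lower currency peg with minimal inventory, while $n$ investors trade so as to enlarge that inventory. The unaffected exchange rate follows a Bachelier model. Neuman and Schied solved this game for one investor, permanent price impact, and quadratic costs. We allow for any completely monotone, locally integrable decay kernel and for heterogeneous, strictly convex costs whose inverse marginal cost is Lipschitz. We show that an open-loop Stackelberg equilibrium always exists, and that its trading speeds are determined by the probability that a certain subordinator hits the set of times at which the rate is at the peg. For one investor, the equilibrium is unique. For two or more active investors and a kernel comparable to $t^{-\alpha}$ near zero, it is unique if and only if $\alpha\le1/2$. For $\alpha>1/2$ there is a continuum of equilibria, however large the volatility.
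\end{abstract}

\noindent{\it Mathematics Subject Classification 2020:} 93E20, 91A15, 91G80, 60J45, 45D05
\medskip

\noindent{\it Key words:} currency peg, transient price impact, Stackelberg equilibrium, self-fulfilling attack, subordinator, supermodular game

\section{Introduction}

On January 15, 2015, the Swiss National Bank gave up its floor of 1.20 francs per euro. It had defended the floor for more than three years, and its foreign reserves had grown to roughly 70\% of the Swiss GDP \cite{LleoZiemba}. In September 1992, with the signs reversed, the defense of the British pound collapsed under the orders of George Soros and other speculators. In both episodes the pressure came from many market participants at once. An attack on a peg is more rewarding when others take part in it, and so it is natural to ask whether its course is determined by the market data or also by what the attackers expect of each other.

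Neuman and Schied \cite{NS} model such episodes as a Stackelberg game. The central bank keeps the exchange rate above the peg with the smallest possible inventory, and one investor maximizes the expectation of that inventory net of trading costs. Their main theorem gives the value and an optimal strategy in closed form. Its proof uses a logarithmic transformation that requires permanent price impact and quadratic costs. Observed price impact, however, is largely transient, and its decay is often described by a power law $t^{-\alpha}$ \cite{BGPW,Gatheral}.

The aim of this paper is to solve the game for transient impact, more general costs, and any number of investors. We keep the Bachelier dynamics and the open-loop strategies of \cite{NS}. The decay kernel is completely monotone and may be singular, and the costs are strictly convex with Lipschitz inverse marginal cost. Each investor then faces a problem that is not concave and, in general, has an infinite-dimensional state.

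We first represent the minimal defense of the peg through an optimal stopping problem for a subordinator. Our main result, Theorem \ref{main}, then shows that an equilibrium always exists and expresses its trading speeds through a hitting probability of this subordinator. For a single investor, we prove uniqueness for every kernel and give an integral formula for the value. For several active investors and a kernel comparable to $t^{-\alpha}$ near zero, there is a sharp transition. If $\alpha\le1/2$, any positive volatility makes the equilibrium unique, and a monotone iteration converges to it. If $\alpha>1/2$, there is a continuum of equilibria for every volatility. The critical exponent $1/2$ is the one that arises in the latent order book model of \cite{DBMB}.

The literature on target zones goes back to \cite{Krugman}; models with price impact are studied in \cite{NS16,NSWX,NS}. A second line of work concerns self-fulfilling currency crises \cite{Obstfeld} and the selection of an equilibrium by private information \cite{MorrisShin} or by Brownian shocks \cite{FrankelPauzner,Guimaraes}; see \cite{Delarue} for mean field games. Our proof for $\alpha\le1/2$ adapts the translation argument of Frankel and Pauzner \cite{FrankelPauzner} to a reflected system with memory, and at $\alpha=1/2$ it combines that argument with the reflection coupling of \cite{LindvallRogers}. Our existence proof uses potentials \cite{MondererShapley} and lattice methods \cite{Topkis}; the latter were applied to games of singular control in \cite{DianettiFerrari}. A third line of work deals with transient impact. Its connection with potential theory appears in \cite{GSS,AlfonsiSchied}, and linear-quadratic games with general kernels are solved in \cite{ANV}. Finally, Wang and Chakraborty \cite{WangChakraborty} solve the Skorokhod problem with a memory kernel that is finite at the origin, and they prove minimality of the regulator for nonincreasing kernels.

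\section{Model setup and main results}

The exchange rate has to stay above a level $c$. A purchase of one unit of foreign currency at time $s$ raises the rate at time $t>s$ by $G(t-s)$. Throughout, $G:(0,\infty)\to(0,\infty)$ is completely monotone and
$$I(t):=\int_0^tG(s)\,ds<\infty .$$
We put $G=0$ on $(-\infty,0]$ and write $*$ for convolution. We say that $G$ has \emph{order} $\alpha\in[0,1)$ if $t^\alpha G(t)$ stays between two positive constants as $t\downarrow0$. All bounded kernels have order zero, among them exponential kernels and the permanent impact $G\equiv\gamma$ of \cite{NS}.

By \cite[Theorem 5.5.4]{GLS}, there is a measure $k(dt)=k_0\delta_0(dt)+k_1(t)\,dt$, with $k_0\ge0$ and $k_1$ completely monotone and locally integrable, such that
\begin{equation}\label{resolvent}
k*G=1\qquad\text{on }(0,\infty).
\end{equation}
If $G$ is not constant, then $k_1\not\equiv0$ and hence $k_1>0$ everywhere. On an auxiliary space with probability $\bP$, let $\xi$ be the subordinator with drift $k_0$ and L\'evy tail $k_1$. It is sent to $+\infty$ at rate $k_1(\infty)$, and all functions vanish at $\pm\infty$ by convention. By \eqref{resolvent}, the Laplace exponent of $\xi$ is the reciprocal of the Laplace transform of $G$. Therefore
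\begin{equation}\label{potential}
\bE\int_0^\infty\varphi(\xi_r)\,dr=\int_0^\infty\varphi(t)G(t)\,dt\qquad\text{for measurable }\varphi\ge0.
\end{equation}
For $G\equiv\gamma$ we have $\xi_r=r/\gamma$. For $G(t)=t^{-\alpha}$ with $\alpha>0$, the process $\xi$ is stable with index $1-\alpha$.

\subsection{An optimal central bank strategy}

The problem of the central bank can be solved path by path. Let $f$ be the peg $c$ minus the exchange rate before intervention. We call any continuous $f:[0,\infty)\to\bR$ with $f(0)\le0$ a \emph{shortfall}. The bank needs a nondecreasing inventory $Y$ with $G*dY\ge f$. We extend $f^+$ by zero to negative times and define
\begin{equation}\label{R}
Rf(t):=\sup_\rho\bE\big[f^+(t-\xi_\rho)\big],\qquad Y(f):=k*Rf,
\end{equation}
where $\rho$ runs through the stopping times of $\xi$. We also put
$$u(f):=Rf-f,\qquad K(f):=\{t\ge0:u(f)(t)=0\}.$$

\begin{proposition}\label{bank}
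For every shortfall $f$, the function $Y(f)$ is continuous and nondecreasing, starts at zero, and satisfies $G*dY(f)=Rf\ge f$. It is minimal in the following sense. If $\nu\ge0$ is a locally finite measure on $[0,\infty)$ with $G*\nu\ge f$ a.e.\ on $[0,h]$, then
$$G*\nu\ge Rf\quad\text{a.e.\ on }[0,h],\qquad\nu([0,t])\ge Y_t(f)\quad\text{for all }t\le h.$$
Moreover, $dY(f)$ is carried by $K(f)$.
\end{proposition}

Thus the defended exchange rate is $c+u(f)$, and $K(f)$ is the set of times at which it sits at the peg. For bounded $G$, the existence of a minimal strategy is contained in \cite[Theorems 3.5 and 3.17]{WangChakraborty}. What we need below is the representation \eqref{R}, in which $Rf$ is the classical smallest excessive majorant of $f^+$.

\subsection{Stackelberg equilibria between central bank and strategic investors}

Let $(\Omega,\cF,(\cF_t),P)$ satisfy the usual conditions and carry an $(\cF_t)$-Brownian motion $W$. We fix $T>0$, $\sigma>0$, and $z>c$. The unaffected exchange rate is $z+\sigma W$. Investor $i\in\{1,\dots,n\}$ sells foreign currency at a progressively measurable speed $a^i$, which may be negative and vanishes after $T$. We require that $E\int_0^T|a^i_t|\,dt<\infty$ and that $G*|a^i|$ be continuous. The second condition is automatic if $G$ or $a^i$ is bounded. We write $\ba=(a^1,\dots,a^n)$ for a profile and $a=\sum_ia^i$ for its aggregate, and we identify processes that agree $dt\otimes P$-a.e. The shortfall, the response of the bank, and the actual exchange rate are
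$$X^a:=c-z-\sigma W+G*a,\qquad Y^a:=Y(X^a),\qquad S^a:=z+\sigma W-G*a+G*dY^a.$$
Investor $i$ wishes to maximize
$$J_i(\ba):=E\Big[Y^a_T-\int_0^TC_i(a^i_t)\,dt\Big].$$
We call $\ba$ an \emph{equilibrium} if no investor $i$ can increase $J_i$ by changing $a^i$ alone. That is, the investors play an open-loop Nash equilibrium while anticipating the optimal response of the bank.

The cost $C_i:\bR\to[0,\infty)$ is strictly convex and superlinear, with $C_i(0)=0$. We assume that the inverse marginal cost
$$g_i(p):=\mathop{\rm arg\,max}_{x\in\bR}\big(px-C_i(x)\big)$$
is Lipschitz on $[0,1]$. It is nondecreasing, and $g_i(0)=0$. We also assume that every investor is \emph{active}, in the sense that $\bar g_i:=g_i(1)>0$; an investor with $\bar g_i=0$ would never trade. For example, $C_i(x)=s_i|x|+\kappa_i|x|^{p_i}$ with $0\le s_i<1$, $\kappa_i>0$, and $1<p_i\le2$ is allowed, which covers bid-ask spreads and square-root slippage. We put $g:=\sum_ig_i$ and $\bar g:=g(1)$.

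The key quantity is the optional process $\pi^a$ given by
\begin{equation}\label{pi}
\pi^a_t:=E\Big[\,\bP\big(t+\xi_r\le T\text{ and }S^a_{t+\xi_r}=c\text{ for some }r\ge0\big)\,\Big|\,\cF_t\Big].
\end{equation}
For permanent impact, this is the conditional probability that the rate touches the peg during $[t,T]$.

\begin{theorem}\label{main}
Under the preceding assumptions, the following statements hold.
\begin{enumerate}
\item[\rm(a)] For every $n$, an equilibrium exists. Every equilibrium satisfies $a^i=g_i(\pi^a)$ for all $i$, so that its aggregate solves
\begin{equation}\label{fixed}
a_t=g(\pi^a_t),\qquad0\le t\le T.
\end{equation}
\item[\rm(b)] If $n=1$, the optimal strategy is unique and adapted to the augmented filtration of $W$. If $a(y)$ denotes this strategy for the initial rate $y>c$, then the value of the investor is
\begin{equation}\label{value}
U(z)=\int_z^\infty E\Big[\int_{[0,T]}\pi_t^{a(y)}\,k(dt)\Big]\,dy.
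\end{equation}
\item[\rm(c)] If $G$ has order $\alpha\le1/2$, then \eqref{fixed} has exactly one solution, and so the equilibrium is unique for every $n$. The solution is adapted to the augmented filtration of $W$, and it is the decreasing limit of the iteration $a^{(0)}=\bar g$, $a^{(j+1)}=g(\pi^{a^{(j)}})$.
\item[\rm(d)] If $G$ has order $\alpha>1/2$ and $n\ge2$, there is a continuum of distinct equilibria.
\end{enumerate}
\end{theorem}

\begin{remark}
The problem of \cite{NS} is the case $n=1$, $G\equiv\gamma$, $C_1(x)=\kappa x^2/\gamma$, with buying speed $-a$ and payoff $\gamma J_1$. For this case, it is shown in \cite{NS} that the value is $V(T,z)$, where
$$V(t,z)=\frac1\beta\log E\Big[\exp\big(\sigma\beta L_t^{(z-c)/\sigma}(W)\big)\Big],\qquad\beta=\frac{\gamma^2}{2\kappa\sigma^2},$$
and $L^x(W)$ is Brownian local time, and that $a_t=-\frac\gamma{2\kappa}\partial_zV(T-t,S^a_t)$ is optimal. Equation \eqref{fixed} depends on the costs only through $g$. Hence, for $n$ investors with costs $\kappa_ix^2/\gamma$, part (c) shows that the only equilibrium is $a^i_t=-\frac\gamma{2\kappa_i}\partial_zV(T-t,S^a_t)$, with $1/\kappa=\sum_i1/\kappa_i$. We do not claim a closed form for other kernels or costs.
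\end{remark}

\begin{remark}
Uniqueness is an effect of the noise, even for one investor. If $\sigma=0$, $G\equiv\gamma$, and $z-c=\gamma T(\bar g-C_1(\bar g))$, then both $a\equiv0$ and $a\equiv\bar g$ are optimal. The threshold $1/2$ comes from comparing two displacements of the exchange rate over a short time $h$. The investors can move it by an amount of order $h^{1-\alpha}$, while the noise moves it by an amount of order $h^{1/2}$. For $\alpha>1/2$ the investors can hold the rate at the peg over whole intervals, and the equilibria in (d) arise from different conventions about when to give up. For $n\ge2$ and kernels that have no order, the theorem asserts only (a).
\end{remark}

\section{Proofs}

We write $j_\eps:=\eps^{-1}\Ind{[0,\eps]}$ and $B:=-W$. By \eqref{R}, the restriction of $Rf$ to $[0,h]$ depends only on that of $f$, and this dependence is monotone and $1$-Lipschitz for the supremum norm.

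\begin{proof}[Proof of Proposition \ref{bank}]
Put $w:=Rf$. Since $f^+$ is bounded and uniformly continuous on each half-line $(-\infty,h]$, so is $w$. Also $w\ge f^+$, and $w=0$ on $(-\infty,0]$. By the theory of optimal stopping for a bounded continuous reward \cite[Section 2.2]{PeskirShiryaev}, the process $w(t-\xi_r)$ is a supermartingale, and the first entrance of $t-\xi$ into $\{w=f^+\}$ is optimal in \eqref{R}.

Let $P_rw(t):=\bE[w(t-\xi_r)]$ and $y_\eps:=(w-P_\eps w)/\eps\ge0$. By \eqref{potential},
$$G*y_\eps=\frac1\eps\int_0^\eps P_rw\,dr\longrightarrow w$$
locally uniformly. Hence $\int_0^\cdot y_\eps\,dt=k*G*y_\eps$ converges locally uniformly to $Y:=Y(f)$, which is therefore continuous and nondecreasing with $Y_0=0$. From $G*Y=1*w$ we get $G*dY=w$ a.e. As $G*dY$ is lower semicontinuous, $G*dY\le w$ everywhere. For the converse, let $e$ be an independent exponential time. By \eqref{potential}, $\xi_e$ has a density $p$ on $[0,\infty)$, and $p*G\le G$ a.e. By lower semicontinuity, this inequality holds everywhere. Thus $G*dY\ge p*G*dY=p*w$, and $p*w\to w$ as the mean of $e$ tends to zero.

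Now let $\nu$ be as stated and $y:=j_\eps*\nu$. For $t\le h$ and any stopping time $\rho$, the strong Markov property and \eqref{potential} give
$$(G*y)(t)\ge\bE\big[(G*y)(t-\xi_\rho)\big]\ge\bE\big[(j_\eps*f^+)(t-\xi_\rho)\big].$$
Taking the supremum over $\rho$ and letting $\eps\downarrow0$ yields $G*\nu\ge w$ a.e.\ on $[0,h]$. Convolving with $k$ gives $\nu([0,t))\ge Y_t$ for a.e.\ $t\le h$, and then for all $t\le h$ by left-continuity.

Finally, suppose that $u(f)>0$ on $[s,t]$, and let $s<s'<t$. Define $\nu$ by moving a fraction $\eps$ of the mass of $dY$ from $[s,s']$ to the point $t$. Then $G*\nu\ge(1-\eps)w$ on $[s,t]$. Since $G$ is nonincreasing, $G*\nu\ge w$ elsewhere. So $G*\nu\ge f$ for small $\eps$, and minimality forces $Y_{s'}=Y_s$.
\end{proof}

\subsection{Proof of Theorem \ref{main} (a) and (b)}

For shortfalls $f,f'$ and a horizon $h$, we write $f\preceq_hf'$ if
$$u(f'+\varphi)\le u(f+\varphi)\text{ on }[0,h]\qquad\text{for all continuous $\varphi$ with }\varphi(0)=0.$$
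This relation is transitive, and it is preserved when such a $\varphi$ is added to both sides. We also define
\begin{align*}
\psi^h_t(f)&:=\bP\big(t+\xi_r\in K(f)\cap[0,h]\text{ for some }r\ge0\big),\\
\Theta_tf(s)&:=f(t+s)-\int_0^tG(t+s-r)\,dY_r(f),\qquad s\ge0.
\end{align*}
Clearly $f\preceq_hf'$ implies $\psi^h(f)\le\psi^h(f')$. The function $\Theta_tf$ is a shortfall with $\Theta_tf(0)=-u(f)(t)$.

\begin{proposition}\label{pathwise}
Let $f,f'$ be shortfalls and $h>0$.
\begin{enumerate}
\item[\rm(i)] If $f'-f=G*\nu$ a.e.\ on $[0,h]$ for a locally finite measure $\nu\ge0$, then $f\preceq_hf'$. Every continuous, nonnegative, nondecreasing function has the form $G*\nu$ on $(0,h]$.
\item[\rm(ii)] We have $u(\Theta_tf)=u(f)(t+\cdot)$. If $f\preceq_hf'$ and $t<h$, then $\Theta_tf\preceq_{h-t}\Theta_tf'$.
\item[\rm(iii)] The map $(t,f)\mapsto\psi^h_t(f)$ is upper semicontinuous for the supremum norm on $[0,h]$. The map $t\mapsto\psi_t^h(f)$ is continuous at every $t\notin K(f)$.
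\item[\rm(iv)] For bounded measurable $b$,
\begin{equation}\label{subgradient}
Y_h(f+G*b)\ge Y_h(f)+\int_0^h\psi^h_t(f)\,b_t\,dt.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Apply the minimality in Proposition \ref{bank} to the shortfall $f'+\varphi$ and the measure $dY(f+\varphi)+\nu$. For a nondecreasing $\phi\ge0$, take $\nu=k*(\phi(0)\delta_0+d\phi)$.

(ii) The inventory $Y_{t+\cdot}(f)-Y_t(f)$ defends the peg against $\Theta_tf$. Conversely, $Y(f)$ up to time $t$, continued with the increments of $Y(\Theta_tf)$, defends it against $f$. Minimality, applied in both directions, gives the first claim. The second follows because $\Theta_t\big(f+\varphi((\cdot-t)^+)\big)=\Theta_tf+\varphi$.

(iii) If $(t_j,f_j)\to(t,f)$, the sets $(K(f_j)\cap[0,h])-t_j$ eventually lie in the closed $\eps$-neighborhood of $(K(f)\cap[0,h])-t$. By quasi-left-continuity, the probability that $\xi$ visits this neighborhood decreases to $\psi_t^h(f)$ as $\eps\downarrow0$. This proves upper semicontinuity. Next, let $e$ be an independent exponential time. The function $t\mapsto\bE[\psi^h_{t+\xi_e}(f)]$ lies below $\psi^h(f)$, and it is continuous because $\xi_e$ has a density. At $t\notin K(f)$ it converges to $\psi^h_t(f)$ as the mean of $e$ tends to zero. This gives lower semicontinuity at $t$.

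(iv) We may assume that $b$ vanishes off $[0,h]$. Let $\rho_s$ and $\rho'_t$ be the entrance times of $s-\xi$ and $t+\xi$ into the closed set $K(f)$. We have $\{Rf=f^+\}=K(f)\cup\{Rf=0\}$, and a nonnegative supermartingale is absorbed at zero. Hence $\rho_s$ is optimal in \eqref{R}, that is, $Rf(s)=\bE[f(s-\xi_{\rho_s});\rho_s<\infty]$. Using the same stopping time for $f+G*b$, we get
$$R(f+G*b)(s)-Rf(s)\ge\bE\big[(G*b)(s-\xi_{\rho_s});\rho_s<\infty\big].$$
For $\ell\ge0$ put $\check\ell(t):=\int G(s-t)\ell(s)\,ds$. Hunt's switching identity for a L\'evy process and a closed set \cite[Section II.1]{Bertoin}, applied to $b^+$ and $b^-$, states that
$$\int\ell(s)\,\bE\big[(G*b)(s-\xi_{\rho_s});\rho_s<\infty\big]\,ds=\int b_t\,\bE\big[\check\ell(t+\xi_{\rho'_t});\rho'_t<\infty\big]\,dt.$$
Take $\ell(s)=(k*j_\eps)(h+\eps-s)$. For every shortfall $f$ we then have $\int\ell\,Rf\,ds=(j_\eps*Y(f))(h+\eps)$, which tends to $Y_h(f)$. By \eqref{resolvent}, $\check\ell(t)=1\wedge\big((h+\eps-t)^+/\eps\big)$, which decreases to $\Ind{\{t\le h\}}$. Letting $\eps\downarrow0$ proves \eqref{subgradient}.
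\end{proof}

We abbreviate $F(a):=Y^a_T$ and $\psi^a:=\psi^T(X^a)$. Thus $\pi^a$ is the optional projection of $\psi^a$, and both are nondecreasing in $a$. Since $dY^a+(b-a)^+dt$ defends the peg against $X^b$,
\begin{equation}\label{Lip}
F(b)\le F(a)+\int_0^T(b_t-a_t)^+\,dt.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main} {\rm(a)}]
If $x\notin[0,\bar g_i]$ and $\tilde x$ is the nearest point of that interval, then $C_i(x)-C_i(\tilde x)>(x-\tilde x)^+$. By \eqref{Lip}, projecting a strategy onto $[0,\bar g_i]$ strictly increases $J_i$ unless it leaves the strategy unchanged. So from now on, all strategies and deviations of investor $i$ take values in $[0,\bar g_i]$. On this interval, $C_i$ is nondecreasing and $1$-Lipschitz.

A deviation of investor $i$ changes $J_i$ by the same amount as it changes the potential
$$\Phi(\ba):=E\Big[F(a)-\sum_i\int_0^TC_i(a^i_t)\,dt\Big].$$
By \eqref{subgradient}, the function $s\mapsto F(a+sb)$ has a subgradient at each point, so it is convex and
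$$F(a+b)-F(a)=\int_0^1\!\int_0^T\psi^{a+sb}_t\,b_t\,dt\,ds.$$
For $b\ge0$, the right-hand side is nondecreasing in $a$. Given two profiles, take $b=\sum_i(a^i-a'^i)^+$ and compare the increments at the aggregates of $\ba\wedge\ba'$ and of $\ba'$. This gives
\begin{equation}\label{supermodular}
\Phi(\ba\vee\ba')+\Phi(\ba\wedge\ba')\ge\Phi(\ba)+\Phi(\ba').
\end{equation}

For a progressive set $\Gamma\subset[0,T]\times\Omega$, let $\cA(\Gamma)$ be the lattice of profiles with $a^i=\bar g_i$ on $\Gamma$ for all $i$. We claim that $\Phi$ attains its supremum $M$ over $\cA(\Gamma)$. Choose $\ba_j\in\cA(\Gamma)$ with $\Phi(\ba_j)\ge M-2^{-j}$. By \eqref{supermodular} and induction, $\Phi(\ba_j\vee\dots\vee\ba_l)\ge M-2^{1-j}$ for $l\ge j$. By \eqref{Lip}, $\Phi$ is continuous under bounded pointwise convergence. Hence $\limsup_j\ba_j$ is a maximizer. For $\Gamma=\emptyset$, it is an equilibrium.

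Finally, let $\ba$ be any equilibrium and $b:=g_i(\pi^a)$. By \eqref{subgradient}, investor $i$ gains at least
$$E\int_0^T\Big(\pi^a_tb_t-C_i(b_t)-\pi^a_ta^i_t+C_i(a^i_t)\Big)\,dt$$
from switching to $b$. The integrand is nonnegative and vanishes only where $a^i=b$. Thus $a^i=b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} {\rm(b)}]
Put $\Xi(a):=F(a)-\int_0^TC_1(a_t)\,dt$. This random variable is square-integrable, and $|\Xi(a)-\Xi(b)|\le2\int_0^T|a_t-b_t|\,dt$.

We first note that the value $U(z)$ is the same on every filtered space carrying a Brownian motion. Indeed, by the last estimate it suffices to consider strategies that are constant on the cells of a finite time grid and take finitely many values. For a given grid and set of values, backward induction gives the optimal payoff, and it uses only that the increments of $B$ are Brownian and independent of the past. By (a), applied to the Brownian filtration, there is thus an optimal strategy adapted to $W$.

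For constant $G$, uniqueness is a special case of (c), whose proof does not use (b). So let $k_1(T)>0$. We derive a first-order condition by a Girsanov variation in the manner of Bismut \cite{Bismut}. Fix $0\le t_0<t_1\le T$ and put
$$h:=t_1-t_0,\qquad N:=B_{t_1}-B_{t_0},\qquad\varphi:=\sigma k*\Ind{[t_0,t_1]}.$$
Under the measure with density $Z_\eps=\exp(\eps N-\eps^2h/2)$, the process $B-\eps\sigma^{-1}G*\varphi$ is a Brownian motion. For an optimal $a$, the previous paragraph and \eqref{subgradient} therefore give
$$U(z)\ge E\Big[Z_\eps\Big(F(a-\eps\varphi)-\int_0^TC_1(a_t)\,dt\Big)\Big]\ge E\Big[Z_\eps\Big(\Xi(a)-\eps\int_0^T\psi^a_t\varphi_t\,dt\Big)\Big]$$
for all $\eps\in\bR$, with equality at $\eps=0$. Differentiating the right-hand side at zero yields
\begin{equation}\label{ibp}
E[N\,\Xi(a)]=E\int_0^T\pi^a_t\varphi_t\,dt.
\end{equation}

Suppose now that there are two distinct optimal strategies $a$ and $b$. By \eqref{supermodular} we may assume $a\le b$. Let $t_0<T$ be the largest deterministic time up to which they agree a.e. For $A\in\cF_{t_1}$, consider the strategy that follows $a$, except that on $A$ it switches to $b$ at time $t_1$. On $A$ it differs from $b$ only during $[t_0,t_1]$. So the optimality of $a$ implies $E[\Xi(b)-\Xi(a);A]\le2\bar ghP(A)$. By symmetry,
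$$\big|E[\Xi(b)-\Xi(a)\,|\,\cF_{t_1}]\big|\le2\bar gh.$$
Since $\pi^b\ge\pi^a$ and $\varphi\ge\sigma k_1(T)h$ on $[t_1,T]$, we obtain from \eqref{ibp} that
$$\sigma k_1(T)\,h\,E\int_{t_1}^T(\pi^b_t-\pi^a_t)\,dt\le E\big[N(\Xi(b)-\Xi(a))\big]\le2\bar gh^{3/2}.$$
Letting $h\downarrow0$ shows that $\pi^a=\pi^b$ on $[t_0,T]$. By (a), $a=b$, which is a contradiction.

It remains to prove \eqref{value}. Let $z,z'>c$ and $X:=X^{a(z)}$. Apply \eqref{subgradient} with $b=(z-z')k*j_\eps$, for which $(G*b)(t)=(z-z')(1\wedge(t/\eps))$. For small $\eps$, the paths $X+G*b$ and $X+z-z'$ have the same positive part. Moreover, $\psi^{a(z)}$ is continuous at $0\notin K(X)$. Letting $\eps\downarrow0$ and taking expectations gives
$$U(z')\ge U(z)-(z'-z)\,E\int_{[0,T]}\pi^{a(z)}_t\,k(dt).$$
So $U$ is convex, and we have found a subgradient at every point. Finally,
$$0\le U(z)\le k([0,T])\,E\Big[\big(c-z+\sigma\max_{t\le T}B_t+\bar gI(T)\big)^+\Big]\longrightarrow0\qquad\text{as }z\to\infty.$$
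This proves \eqref{value}.
\end{proof}

\subsection{Proof of Theorem \ref{main} (c)}

By \eqref{resolvent}, $t/I(t)\le k([0,t])\le1/G(t)$. If $G$ has order $\alpha$, it follows that on bounded intervals
\begin{equation}\label{orders}
I(t)\asymp t^{1-\alpha},\qquad k([0,t])\asymp t^\alpha,\qquad\text{and, if $\alpha>0$,}\qquad k_0=0,\quad k_1(t)\asymp t^{\alpha-1}.
\end{equation}
For the last relation, use $k([t,Mt])/(Mt)\le k_1(t)\le k([0,t])/t$ with a large constant $M$. In this subsection $\alpha\le1/2$, so we can fix $\Lambda$ with $\bar gI(t)\le\Lambda\sqrt t$ for $t\le T$. Let $L$ be a Lipschitz constant of $g$ on $[0,1]$.

We embed \eqref{fixed} in a family of problems on Wiener space that is stable under restarting. Let $\cC$ be the set of shortfalls $f$ for which $f+\bar gI$ is nondecreasing. For $f\in\cC$ and a progressive $[0,\bar g]$-valued process $a$, put
$$X:=f+\sigma B+G*a,\qquad X^{[t]}:=f+\sigma B_{\cdot\wedge t}+G*(a\Ind{[0,t)}),\qquad f_t:=\Theta_tX^{[t]}.$$
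The \emph{state} $f_t$ is known at time $t$, and
\begin{equation}\label{restart}
f_t(0)=-u(X)(t),\qquad\Theta_tX=f_t+\sigma(B_{t+\cdot}-B_t)+G*a_{t+\cdot}\,.
\end{equation}
Moreover $f_t\in\cC$, because
$$(f_t+\bar gI)(s)=(f+\bar gI)(t+s)+\sigma B_t-\int_0^tG(t+s-r)\big((\bar g-a_r)\,dr+dY_r(X)\big).$$
For $0<h\le T$, we call $a$ a \emph{solution for $(h,f)$} if $a=g(\pi)$ on $[0,h]$, where $\pi$ is the optional projection of $\psi^h(X)$. We always use the version $g(\pi)$ of $a$. The number $\pi_0=E[\psi^h_0(X)]$ is the \emph{initial value} of the solution.

Let $\tau$ be a stopping time. By \eqref{restart}, Proposition \ref{pathwise} (ii), and the strong Markov property, the following holds for a.e.\ history up to $\tau$ with $\tau<h$. As a functional of $B_{\tau+\cdot}-B_\tau$, the process $a_{\tau+\cdot}$ is a solution for $(h-\tau,f_\tau)$ with initial value $\pi_\tau$. We refer to this as \emph{restarting at $\tau$}.

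The first lemma says that $\pi$ is close to one near the peg. Its proof is an iteration over scales, as in Wiener's test.

\begin{lemma}\label{boundary}
For $0<\lambda\le1/2$, let $q(\lambda)$ be the supremum of $1-E[\psi_0^h(f+\sigma B)]$ over all $h\in(0,T]$ and $f\in\cC$ with $\max_{[0,\lambda h]}f\ge-\sqrt{\lambda h}$. Then $q(0+)=0$. Moreover, for every solution for a pair $(h,f)$, the process $\pi$ is a.s.\ right-continuous on $[0,h)$.
\end{lemma}

\begin{proof}
The function $q$ is nondecreasing. We first show that $q(1/2)<1$. Let $(h,f)$ be as in the definition of $q(1/2)$ and $\phi:=f+\bar gI$. By Proposition \ref{pathwise} (i), we may replace $\phi$ with $\phi\wedge(-\sqrt h)$. Then $X=f+\sigma B$ satisfies $X_0<0$, $X\le\sigma B$, and $X\ge\sigma B-(1+\Lambda)\sqrt h$ on $[h/2,h]$. The event
$$\min_{[h/2,h]}\sigma B\ge(2+\Lambda)\sqrt h,\qquad\max_{[0,h]}\sigma B\le M:=(3+\Lambda)\sqrt h$$
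has a positive probability that does not depend on $h$. On this event, $Y_h(X)\ge(k*X^+)(h)\ge k([0,h/2])\sqrt h$. Also, for $b=-Mj_\eps/G(h)$ and small $\eps$, we have $X+G*b\le0$ on $[0,h]$. So \eqref{subgradient} and upper semicontinuity give
$$\psi_0^h(X)\ge\frac{G(h)Y_h(X)}M\ge\frac{G(h)\,k([0,h/2])}{3+\Lambda}.$$
By \eqref{orders}, this is bounded away from zero. Hence $q(1/2)<1$.

Now fix $\lambda$. Let $\eta$ be small, let $(h,f)$ be as in the definition of $q(\eta)$, and put $X=f+\sigma B$. Under $P\otimes\bP$, the process $\xi$ misses $K(X)\cap[0,2\eta h]$ with probability at most $q(1/2)$. Let $\tau$ be the position of $\xi$ at its first passage above $2\eta h$. By \eqref{potential} and the strong Markov property, $I(t)\le I(2\eta h)+\bP(\tau\le t)I(t)$ for all $t$. Therefore
$$\bP(\tau>\sqrt\eta\,h)\le I(2\eta h)/I(\sqrt\eta\,h).$$
Since $RX(t)\le\max_{s\le t}X_s^+$ and $f\in\cC$, we also have on $\{\tau\le h\}$ that
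$$u(X)(\tau)\le\sqrt{\eta h}+\Lambda\sqrt\tau+2\sigma\max_{s\le\tau}|B_s|.$$
Thus, with a probability that tends to one as $\eta\downarrow0$, uniformly in $(h,f)$, we have $\tau\le h/2$ and $f_\tau(0)\ge-\sqrt{\lambda(h-\tau)}$. The increments of $\xi$ after its passage and those of $B$ after $\tau$ are independent of the past. By \eqref{restart}, the conditional probability of missing $K(X)\cap[\tau,h]$ is then at most $q(\lambda)$. Hence $q(0+)\le q(1/2)q(\lambda)$. Letting $\lambda\downarrow0$ gives $q(0+)=0$.

A bounded optional process is a.s.\ right-continuous if its expectation is continuous along decreasing sequences of bounded stopping times \cite[VI.48]{DM}. So consider a solution and stopping times $\tau_j\downarrow\tau$, all bounded by some $h'<h$. On $\{\tau\notin K(X)\}$, we have $\psi^h_{\tau_j}(X)\to\psi^h_\tau(X)$ by Proposition \ref{pathwise} (iii). On $\{\tau\in K(X)\}$, we have $\pi_\tau=1$ and $f_{\tau_j}(0)\to0$. There, \eqref{restart} and $a\ge0$ give $\liminf_j\pi_{\tau_j}\ge1-q(\lambda)$ for every $\lambda$. Both events are known at time $\tau$, so $E[\pi_{\tau_j}]\to E[\pi_\tau]$.
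\end{proof}

For $m\ge0$ and $0<h\le T$, let
$$D(m,h):=\sup\,(\pi_0-\pi_0')^+.$$
The supremum runs over all $h'\in(0,h]$, all $f,f'\in\cC$ with $f+mI\preceq_{h'}f'$, and all initial values $\pi_0$ and $\pi_0'$ of solutions for $(h',f)$ and $(h',f')$. We put $D(m,0):=0$. The function $D$ is nonincreasing in $m$ and nondecreasing in $h$. Since $mI=G*m$, the parameter $m$ is an exogenous selling speed in favor of the second problem. In particular, Proposition \ref{pathwise} (i) gives $D(\bar g,T)=0$.

\begin{lemma}\label{comparison}
Let $a,a'$ be solutions for $(h,f)$ and $(h,f')$, where $f+mI\preceq_hf'$. Let $\theta\in L^2[0,h]$ and $\mu$ be deterministic and nonnegative, with $\mu$ right-continuous. Suppose that
$$\sigma k*\theta\ge\mu\quad\text{a.e.},\qquad m+\mu(t)>L\,D(m,h-t)\quad\text{for }0\le t<h.$$
Drive the first solution by $B$ and the second by $B':=B+\int_0^\cdot\theta\,dt$, and let $X,X'$ be the resulting shortfalls. Then $X\preceq_hX'$ a.s.
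\end{lemma}

\begin{proof}
The process $B'$ generates the same filtration as $B$, and its law is equivalent to Wiener measure. So right-continuity and restarting apply to both solutions. Let $\tau$ be the first time $t<h$ with $a_t-a'_t\ge m+\mu(t)$, and $\tau:=h$ if there is none. We have
$$\sigma(B'-B)_{\cdot\wedge\tau}=G*\big(\sigma k*(\theta\Ind{[0,\tau)})\big),\qquad\sigma k*(\theta\Ind{[0,\tau)})\ge\mu\Ind{[0,\tau)}\quad\text{a.e.},$$
and $a\le a'+m+\mu$ on $[0,\tau)$. Proposition \ref{pathwise} (i) therefore gives
\begin{equation}\label{frozen}
X^{[\tau]}+m\,G*\Ind{[\tau,\infty)}\preceq_hX'^{[\tau]}.
\end{equation}
On $\{\tau<h\}$, Proposition \ref{pathwise} (ii) yields $f_\tau+mI\preceq_{h-\tau}f'_\tau$. Restarting at $\tau$, we get
$$a_\tau-a'_\tau\le L(\pi_\tau-\pi'_\tau)^+\le L\,D(m,h-\tau)<m+\mu(\tau).$$
By right-continuity, this contradicts the definition of $\tau$. Hence $\tau=h$ a.s., and \eqref{frozen} is the assertion.
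\end{proof}

We will use the following consequence of the Cameron--Martin theorem and Pinsker's inequality. For every $[0,1]$-valued functional $\Psi$ and deterministic $\theta$,
\begin{equation}\label{TV}
\Big|E\Big[\Psi\Big(B+\int_0^\cdot\theta\,dt\Big)\Big]-E[\Psi(B)]\Big|\le\tfrac12\|\theta\|_{L^2}.
\end{equation}

\begin{proposition}\label{Dzero}
We have $D(0,T)=0$.
\end{proposition}

\begin{proof}
\emph{The case $\alpha<1/2$.} Here $G$ is locally square-integrable. Choose $\eta>0$ with $L\|G\|_{L^2[0,\eta]}\le\sigma$. Suppose that $D(0,h_0)=0$, and let $h_1:=(h_0+\eta)\wedge T$. For any horizon $h\le h_1$ and $\eps>0$, Lemma \ref{comparison} applies with
$$m=0,\qquad\mu=L\,D(0,h_1)\Ind{[0,\eta)}+\eps,\qquad\theta(t)=\mu(t)G(t)/\sigma.$$
Together with \eqref{TV}, it gives $\pi_0-\pi'_0\le\frac12\|\theta\|_{L^2[0,T]}$. Letting $\eps\downarrow0$, we obtain $D(0,h_1)\le\frac12D(0,h_1)$, and so $D(0,h_1)=0$. The claim follows by induction from $h_0=0$.

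\emph{The case $\alpha=1/2$.} The preceding shift is no longer in $L^2$, so we lower $m$ in small steps instead. We claim that there is a function $r$ with $r(0+)=0$ such that
\begin{equation}\label{slide}
D(m,T)=0\ \text{ and }\ 0<\delta\le m\qquad\Longrightarrow\qquad D(m-\delta,T)\le r(\delta).
\end{equation}
To prove this, let $a,a'$ be solutions for $(h,f)$ and $(h,f')$, where $f+(m-\delta)I\preceq_hf'$. Fix $\lambda\le1/2$. If $\max_{[0,\lambda h]}f\ge-\sqrt{\lambda h}$, then $\pi'_0\ge E[\psi_0^h(f+\sigma B)]\ge1-q(\lambda)$, and so $\pi_0-\pi'_0\le q(\lambda)$.

Suppose therefore that $f<-\sqrt{\lambda h}$ on $[0,\lambda h]$. By \eqref{orders}, there is $c_0>0$ with $k_1(t)\ge c_0/\sqrt t$ for $t\le T$. Put
$$x:=\delta\sqrt h/c_0,\qquad\tau:=\inf\{t\ge0:-2\sigma B_t=x+\Lambda\sqrt t\},\qquad B':=B-2B_{\cdot\wedge\tau}.$$
The time $\tau$ is finite by the law of the iterated logarithm, and $B'$ is a Brownian motion with the same filtration as $B$. We drive $a$ by $B$ and $a'$ by $B'$. By Brownian scaling, the probability of
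$$A:=\Big\{\tau<\lambda h,\ \ \sigma\max_{t\le\tau}|B_t|+\Lambda\sqrt\tau\le\sqrt{\lambda h}\Big\}$$
does not depend on $h$, and it tends to one as $\delta\downarrow0$.

Consider the path $Z:=f+\sigma B'_{\cdot\wedge\tau}+(m-\delta)\,G*\Ind{[\tau,\infty)}$. On $A$, we have $Z\preceq_hX'^{[\tau]}$, and hence $\Theta_\tau Z\preceq_{h-\tau}f'_\tau$. Furthermore, both $X$ and $Z$ are strictly negative on $[0,\tau]$, so neither has triggered an intervention. Consequently
$$\Theta_\tau Z(s)-f_\tau(s)-mI(s)=\big(x-\delta I(s)\big)+\Big(\Lambda\sqrt\tau-\int_0^\tau G(\tau+s-t)a_t\,dt\Big).$$
The first bracket equals $G*(xk_1-\delta)$ for $s>0$, and $xk_1\ge\delta$ on $(0,h]$. The second is nonnegative and nondecreasing in $s$. By Proposition \ref{pathwise} (i), we conclude that $f_\tau+mI\preceq_{h-\tau}f'_\tau$ on $A$.

After $\tau$, the two Brownian motions have the same increments. We restart at $\tau$ and apply Lemma \ref{comparison} with $\theta=\mu=0$, which is allowed because $D(m,T)=0<m$. As $K(X)$ does not meet $[0,\tau]$, we get $K(X)\cap[0,h]\subset K(X')$ a.s.\ on $A$. Thus $\pi_0-\pi'_0\le P(A^c)$. We have shown that $D(m-\delta,T)\le q(\lambda)\vee P(A^c)$ for every $\lambda$, and \eqref{slide} follows from Lemma \ref{boundary}.

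Now let $m_*:=\inf\{m\ge0:D(m,T)=0\}\le\bar g$, and suppose that $m_*>0$. Choose $\delta>0$ such that $Lr(\delta)<m':=m_*-\delta/2$. By \eqref{slide} with $m=m_*+\delta/2$, we have $L\,D(m',T)<m'$. Lemma \ref{comparison} with $\theta=\mu=0$ then gives $D(m',T)=0$, which is a contradiction. So $m_*=0$, and \eqref{slide} with $m=\delta\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} {\rm(c)}]
The map $\cT a:=g(\pi^a)$ is monotone and preserves adaptedness to $W$. By Proposition \ref{pathwise} (iii) and monotonicity, it is continuous along bounded decreasing sequences. Hence the iteration in (c) decreases to a $W$-adapted solution $\overline a$ of \eqref{fixed}, which dominates every solution.

Let $a$ be any solution, and let $b$ be the essential supremum of all processes between $0$ and $a$ that are progressive for the filtration of $W$. Then $\cT b\le\cT a=a$, and so $\cT b\le b$. Iterating $\cT$ from $b$ gives a $W$-adapted solution $\underline a\le a$. Both $\underline a$ and $\overline a$ are solutions for $(T,c-z)$, and $\psi^{\underline a}\le\psi^{\overline a}$. It suffices to show that equality holds a.e., for then $\underline a=a=\overline a$.

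Let $\alpha<1/2$. By Proposition \ref{Dzero}, Lemma \ref{comparison} applies to the pair $(\overline a,\underline a)$ with $m=0$, $\mu=\eps$, and $\theta=\eps G/\sigma$. Using \eqref{TV} and letting $\eps\downarrow0$, we get $E[\psi^{\overline a}_t]\le E[\psi^{\underline a}_t]$ for all $t$, as required.

Let $\alpha=1/2$. By Proposition \ref{Dzero}, the two solutions have the same initial value, so $\psi^{\overline a}_0=\psi^{\underline a}_0$ a.s. Fix such a path. Since $z>c$, neither exchange rate touches the peg during $[0,\eps]$ if $\eps$ is small. Let $\tau$ be the position of $\xi$ at its first passage above $\eps$. The strong Markov property gives $\bE[\psi^{\overline a}_\tau-\psi^{\underline a}_\tau]=0$. By the compensation formula, $\tau$ has the density $\int_0^\eps G(s)|k_1'(t-s)|\,ds$ at $t>\eps$. This density is strictly positive, because $k_1$ is completely monotone and not constant. Hence $\psi^{\overline a}_t=\psi^{\underline a}_t$ for a.e.\ $t>\eps$, and we may let $\eps\downarrow0$.
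\end{proof}

\subsection{Proof of Theorem \ref{main} (d)}

Let $\alpha>1/2$ and $n\ge2$. Put $c_i:=C_i(\bar g_i)\in(0,\bar g_i]$ and
$$\ell_0:=\max_ic_i,\qquad\ell_1:=\sum_ic_i\le\bar g,\qquad\eps:=(\ell_1-\ell_0)/3>0.$$
Choose $\delta\in(0,T/4]$ with $\delta\,(z-c+I(T))\,|k_1'(T/4)|\le\eps$. The next lemma says that the noise now acts like a continuous order flow.

\begin{lemma}\label{flow}
There is a continuous adapted process $\chi$, whose law has support $\{\phi\in C[0,T]:\phi(0)=1\}$, with the following property. Almost surely, if $a$ is bounded, $t_1\in(\delta,T]$, and $\chi+a\ge0$ a.e.\ on $[0,t_1]$, then $Y^a$ is absolutely continuous on $[\delta,t_1]$, and a.e.
$$\dot Y^a\ge\chi+a\quad\text{on }(\delta,t_1),\qquad\dot Y^a\le\chi+a+\eps\quad\text{on }(T/2,t_1).$$
\end{lemma}

\begin{proof}
By \eqref{orders}, $k_0=0$ and $\zeta_t:=\sigma\int_0^tk_1(t-s)\,dB_s$ is well defined. Since $k_1$ is nonincreasing,
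$$E[(\zeta_{t+h}-\zeta_t)^2]\le2\sigma^2\int_0^hk_1(s)^2\,ds=O(h^{2\alpha-1}).$$
So the Gaussian process $\zeta$ has a continuous version, and the stochastic Fubini theorem gives $G*\zeta=\sigma B$. The support of a centered Gaussian law is the closure of its Cameron--Martin space \cite[Theorem 3.6.1]{Bogachev}. Here that space is $\{k*\theta:\theta\in L^2[0,T]\}$. It contains every $\phi\in C^1[0,T]$ with $\phi(0)=0$, as one sees by taking $\theta=G*\phi'$.

Let $\vartheta$ be a smooth $[0,1]$-valued function that equals one near zero and vanishes on $[\delta,\infty)$. Put
$$u_0:=(z-c+I)\vartheta,\qquad v:=(z-c+I)(1-\vartheta),\qquad\chi:=\zeta+1-k*v'.$$
The function $v$ is smooth and vanishes near zero. So $\chi$ has the stated support, and $X^a=G*(\chi+a)-u_0$.

If $\chi+a\ge0$ on $[0,t_1]$, the measure $(\chi+a)\,dt$ defends the peg on that interval. By Proposition \ref{bank}, $u:=u(X^a)$ satisfies $0\le u\le u_0$ there. In particular $u=0$ on $[\delta,t_1]$. Now
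$$Y^a=k*(X^a+u)=\int_0^\cdot(\chi_t+a_t)\,dt-k*(u_0-u),$$
and hence, for a.e.\ $t\in(\delta,t_1)$,
$$\dot Y^a_t=\chi_t+a_t+\int_0^\delta|k_1'(t-s)|\,(u_0-u)(s)\,ds.$$
The integral is nonnegative. For $t\ge T/2$, it is at most $\eps$ by the choice of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} {\rm(d)}]
For $\ell\in[\ell_0,\ell_0+\eps]$, let $\tau_\ell$ be the first time $t$ at which either $t\le\delta$ and $\chi_t\le0$, or $t\ge\delta$ and $\chi_t+\bar g\le\ell$. Put $\tau_\ell:=T$ if this does not happen before $T$, and let $\Gamma_\ell:=\{\delta<t<\tau_\ell\}$. By the proof of (a), $\Phi$ has a maximizer $\ba_\ell$ over $\cA(\Gamma_\ell)$. We show that every $\ba_\ell$ is an equilibrium and that $\Phi(\ba_\ell)$ is strictly increasing in $\ell$.

Let $\ba$ arise from $\ba_\ell$ by a deviation of investor $i$. Let $\hat\ba\in\cA(\Gamma_\ell)$ arise from $\ba$ by resetting $a^i$ to $\bar g_i$ on $\Gamma_\ell$. Lemma \ref{flow} with $t_1=\tau_\ell$ gives $\dot Y^{\hat a}\ge\ell\ge c_i$ on $\Gamma_\ell$. Put $b:=(\hat a^i-a^i)\wedge c_i$. Then $dY^{\hat a}-b\,dt$ is a nonnegative measure, and it defends the peg against $X^a$. Therefore
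$$F(\hat a)-F(a)\ge\int_0^Tb_t\,dt\ge\int_0^T\big(C_i(\hat a^i_t)-C_i(a^i_t)\big)\,dt.$$
It follows that $J_i(\ba)\le J_i(\hat\ba)$. Moreover $J_i(\hat\ba)\le J_i(\ba_\ell)$, because these two profiles differ only in their $i$-th component and $\Phi(\hat\ba)\le\Phi(\ba_\ell)$. Thus $\ba_\ell$ is an equilibrium.

Now let $\ell_0\le\ell<\ell'\le\ell_0+\eps$ and
$$H:=\{\tau_\ell=T\}\cap\{\chi+\bar g<\ell'\text{ on }[T/2,T]\}.$$
By the support property of $\chi$, we have $P(H)>0$. By continuity, $H$ is determined by $\chi$ on $[0,T)$, so $P(H\,|\,\cF_t)\to\Ind H$ as $t\uparrow T$. We can thus fix $t\in(T/2,T)$ such that
$$A:=\big\{P(H\,|\,\cF_t)>\bar g/(\bar g+\eps)\big\}$$
has positive probability. The event $\{\tau_{\ell'}\le T/2\}$ belongs to $\cF_t$ and contains $H$, so it contains $A$ up to a null set. Let $\ba'$ agree with $\ba_\ell$, except that on $A$ all investors stop trading at time $t$. Then $\ba'\in\cA(\Gamma_{\ell'})$.

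On $A\cap H$, stopping saves the costs $\ell_1(T-t)$. It lowers the final inventory of the bank by at most $Y_T^{a_\ell}-Y_t^{a_\ell}$, and by Lemma \ref{flow},
$$Y_T^{a_\ell}-Y_t^{a_\ell}\le(\ell'+\eps)(T-t)\le(\ell_1-\eps)(T-t).$$
On $A\setminus H$, stopping does not raise the costs, and by \eqref{Lip} it lowers the inventory by at most $\bar g(T-t)$. Consequently,
$$\Phi(\ba_{\ell'})-\Phi(\ba_\ell)\ge\Phi(\ba')-\Phi(\ba_\ell)\ge(T-t)\big(\eps P(A\cap H)-\bar gP(A\setminus H)\big)>0,$$
where the last step uses the definition of $A$. The equilibria $\ba_\ell$ are therefore pairwise distinct.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ANV} E.~Abi Jaber, E.~Neuman, and M.~Vo\ss. Equilibrium in functional stochastic games with mean-field interaction. arXiv:2306.05433, 2023.

\bibitem{AlfonsiSchied} A.~Alfonsi and A.~Schied. Capacitary measures for completely monotone kernels via singular control. \emph{SIAM J. Control Optim.}, 51, 2013.

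\bibitem{Bertoin} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.

\bibitem{Bismut} J.-M.~Bismut. Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions. \emph{Z. Wahrsch. Verw. Gebiete}, 56, 1981.

\bibitem{Bogachev} V.~I.~Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{BGPW} J.-P.~Bouchaud, Y.~Gefen, M.~Potters, and M.~Wyart. Fluctuations and response in financial markets: the subtle nature of `random' price changes. \emph{Quant. Finance}, 4, 2004.

\bibitem{Delarue} F.~Delarue. Restoring uniqueness to mean-field games by randomizing the equilibria. arXiv:1804.03561, 2018.

\bibitem{DM} C.~Dellacherie and P.-A.~Meyer. \emph{Probabilities and Potential B}. North-Holland, 1982.

\bibitem{DianettiFerrari} J.~Dianetti and G.~Ferrari. Nonzero-sum submodular monotone-follower games: existence and approximation of Nash equilibria. \emph{SIAM J. Control Optim.}, 58, 2020.

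\bibitem{DBMB} J.~Donier, J.~Bonart, I.~Mastromatteo, and J.-P.~Bouchaud. A fully consistent, minimal model for non-linear market impact. \emph{Quant. Finance}, 15, 2015.

\bibitem{FrankelPauzner} D.~Frankel and A.~Pauzner. Resolving indeterminacy in dynamic settings: the role of shocks. \emph{Quart. J. Econ.}, 115, 2000.

\bibitem{Gatheral} J.~Gatheral. No-dynamic-arbitrage and market impact. \emph{Quant. Finance}, 10, 2010.

\bibitem{GSS} J.~Gatheral, A.~Schied, and A.~Slynko. Transient linear price impact and Fredholm integral equations. \emph{Math. Finance}, 22, 2012.

\bibitem{GLS} G.~Gripenberg, S.-O.~Londen, and O.~Staffans. \emph{Volterra Integral and Functional Equations}. Cambridge University Press, 1990.

\bibitem{Guimaraes} B.~Guimar\~aes. Dynamics of currency crises with asset market frictions. \emph{J. Int. Econ.}, 68, 2006.

\bibitem{Krugman} P.~R.~Krugman. Target zones and exchange rate dynamics. \emph{Quart. J. Econ.}, 106, 1991.

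\bibitem{LindvallRogers} T.~Lindvall and L.~C.~G.~Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.}, 14, 1986.

\bibitem{LleoZiemba} S.~Lleo and W.~T.~Ziemba. The Swiss Black Swan unpegging bad scenario: the losers and the winners. In \emph{Portfolio Construction, Measurement, and Efficiency}. Springer, 2017.

\bibitem{MondererShapley} D.~Monderer and L.~S.~Shapley. Potential games. \emph{Games Econ. Behav.}, 14, 1996.

\bibitem{MorrisShin} S.~Morris and H.~S.~Shin. Unique equilibrium in a model of self-fulfilling currency attacks. \emph{Amer. Econ. Rev.}, 88, 1998.

\bibitem{NS16} E.~Neuman and A.~Schied. Optimal portfolio liquidation in target zone models and catalytic superprocesses. \emph{Finance Stoch.}, 20, 2016.

\bibitem{NS} E.~Neuman and A.~Schied. Protecting pegged currency markets from speculative investors. \emph{Math. Finance}, 32:405--420, 2022. arXiv:1801.07784.

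\bibitem{NSWX} E.~Neuman, A.~Schied, C.~Weng, and X.~Xue. A central bank strategy for defending a currency peg. \emph{Systems Control Lett.}, 144:104761, 2020.

\bibitem{Obstfeld} M.~Obstfeld. Models of currency crises with self-fulfilling features. \emph{European Econ. Rev.}, 40, 1996.

\bibitem{PeskirShiryaev} G.~Peskir and A.~Shiryaev. \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, 2006.

\bibitem{Topkis} D.~M.~Topkis. \emph{Supermodularity and Complementarity}. Princeton University Press, 1998.

\bibitem{WangChakraborty} M.~Wang and P.~Chakraborty. Volterra-Skorokhod reflection and fluid limits of loss queues. arXiv:2610.22607, 2026.

\end{thebibliography}
\end{document}
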